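# Learning Coding Similarity without a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning of a similarity function from positive equivalence constraints, with many hidden classes and an arbitrary data distribution. We give a polynomial-time algorithm that sees no labels and competes with one-versus-one supervision. The squared error of its embedding is at most four times the total error of the best pairwise kernel discriminants of bounded norm. When every two classes have a large Fisher ratio, this is within a factor of about two of the best guarantee possible with labels. For overlapping classes, the algorithm recovers the true coding similarity whenever each pairwise likelihood ratio is a quotient of two bounded-norm kernel functions. Finally, it learns any number of classes that are pairwise separable with a margin, in quasi-polynomial time.

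## 1. Introduction

Retrieval and graph based clustering need to know which items belong together. Pairs of items from a common class are often much cheaper than labels, and they are a standard input to distance learning (Xing et al., 2002; Bar-Hillel et al., 2005). The basic question is how much of the power of labels such pairs retain.

Bar-Hillel and Weinshall (2007) identified the ideal target, the *coding similarity*. It is the log likelihood ratio between "same class" and "independent". They argued that it should be estimated directly from pairs, because class models are hard to learn. They did so under a single Gaussian assumption, which led to Fisher's Linear Discriminant (FLD). We remove the distributional assumption.

For two classes much is known. One member of a pair supplies a noisy label for the other (Blum & Mitchell, 1998), and linear separators can be learnt efficiently (Balcan & Blum, 2010; see also Bao et al., 2018). This route is obstructed for more classes, where learning linear classifiers under random label noise is hard for statistical query algorithms (Diakonikolas et al., 2025).

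The guarantees we know for many classes need something more:

- Spectral methods use rank conditions, together with distributional assumptions or a third view (Chaudhuri et al., 2009; Anandkumar et al., 2012).
- Implicit moment methods treat parametric families (Diakonikolas & Kane, 2024).
- Nonparametric methods rely on density estimation, which suffers in high dimension (Ritchie et al., 2020).
- Contrastive learning theory assumes that a loss can be minimized over a class rich enough to represent all the classes at once (Arora et al., 2019; HaoChen et al., 2021; Tosh et al., 2021).

We assume only that every *two* classes are easy to tell apart, by an unknown function that may behave arbitrarily on the other classes. With labels, one isolates the two classes and fits that function. With pairs, isolating them is the original problem.

Our main result is that isolation is unnecessary. Section 2 gives an algorithm that repeatedly multiplies a base kernel by the similarity learnt so far. Section 3 proves three guarantees for it:

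1. In polynomial time, its squared error is at most four times that of one-versus-one least squares.
2. In polynomial time, it recovers the coding similarity of overlapping classes with simple pairwise likelihood ratios.
3. Classes of weight at least $\alpha$ that are pairwise separable with margin $\gamma$ are learnt to error $\varepsilon$ in time $(2/\gamma)^{O(\log^2(1/\alpha\varepsilon))}$.

In the third setting, each of $M$ classes is an intersection of $M-1$ halfspaces. The known polynomial expansions for such sets are exponential in either $M$ or $\gamma^{-1/2}$ (Klivans & Servedio, 2008). Section 4 gives applications and lower bounds.

Several tools are borrowed. The update is multicalibration boosting (Hébert-Johnson et al., 2018), and property (3) below is a form of low-degree multicalibration (Gopalan et al., 2022). The equations behind Theorem 2 are those of pairwise coupling (Wu et al., 2004). These works use labels. Theorem 3 uses the rational approximation of Newman (1964), in the style of Beigel et al. (1995).

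## 2. Similarity based on Pairs Alone

### 2.1. General definition

A point $x$ has a hidden class $H\in\{1,\dots,M\}$, where $M\ge2$ and $\Pr(H=k)=\alpha_k$. A *positive pair* consists of two independent points from one random class. The learner receives only positive pairs and a number $0<\alpha\le\min_k\alpha_k$. Note that $M\le1/\alpha$.

We write $E$ for expectation over $(x,H)$, $E_1$ over positive pairs, and $E_0$ over independent pairs. Let $Y_k=\mathbf 1[H=k]$ and $\eta_k(x)=E[Y_k|x]$. Define the class code $y\in\mathbb R^M$ and its conditional mean by

$$y_k=(Y_k-\alpha_k)/\sqrt{\alpha_k},\qquad h^*(x)=E[y|x].$$

Then $|y|^2\le1/\alpha$, $E|y|^2=M-1$, and $y$ is orthogonal to $(\sqrt{\alpha_k})_k$. The coding similarity is $\log K$, where

$$K(x,x')=\sum_k\frac{\eta_k(x)\eta_k(x')}{\alpha_k}=1+\langle h^*(x),h^*(x')\rangle. \tag{1}$$

For a bounded function $s$, put $\mu(s)=E[s(x)y]$. Conditional independence gives

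$$\mathrm{Cov}_1\big(s(x),s'(x')\big)=\langle\mu(s),\mu(s')\rangle. \tag{2}$$

The left side is the between-class scatter used by Bar-Hillel and Weinshall. Pairs therefore reveal correlations with the labels, up to an unknown isometry.

Fix a positive semidefinite kernel $\kappa$ with $\kappa(x,x)\le1$. Let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space, so that $|t(x)|\le\|t\|$. We assume this space contains the constants, and fix a norm bound $\Lambda\ge\|1\|$. Running time counts pairs drawn, kernel evaluations and arithmetic operations.

### 2.2. Boosted coding similarity

---

**Algorithm 1** Boosted coding similarity

*Learning procedure.* The inputs are $\alpha$, $\Lambda$, a degree $q\ge1$ and a tolerance $\tau\in(0,1)$. Set

$$T=\lceil2\alpha^{-2}\Lambda^4(4/\alpha)^{2q}\tau^{-5}\rceil,\qquad \zeta^2=\tau/(9T),\qquad h_0\equiv0\in\mathbb R^T.$$

For $j=1,\dots,T$:

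1. Draw a fresh point $z_j$ and define
$$s_j(x)=\kappa(x,z_j)\left(\frac{1+\alpha\langle h_{j-1}(x),h_{j-1}(z_j)\rangle}{2}\right)^q.$$
2. From fresh pairs, estimate $\mathrm{Cov}_1(s_i(x),s_j(x'))$ by $\hat C_{ij}$ to accuracy $\zeta^2/T$, for all $i\le j$. Estimate $E[s_jh_{j-1}]$ by an empirical mean $b_j$ to Euclidean accuracy $\zeta$.
3. Extend a Cholesky factorization to obtain $c_j\in\mathbb R^T$ with $\langle c_i,c_j\rangle=\hat C_{ij}+2\zeta^2\mathbf 1[i=j]$ for all $i\le j$. Abort if this is impossible.
4. Put $v_j=c_j-b_j$. Let $h_j(x)$ be the projection of $h_{j-1}(x)+s_j(x)v_j$ onto the ball of radius $\alpha^{-1/2}$ about the origin.

Return $h=h_{j-1}$ for a uniformly random $j\in\{1,\dots,T\}$.

*Similarity computation.* Return $\hat K(x,x')=1+\langle h(x),h(x')\rangle$, or the distance $|h(x)-h(x')|$.

---

Once $z_j$, $v_j$ and $h_{j-1}(z_j)$ are stored, evaluating $h$ takes at most $T$ kernel calls. Since $|s_j|\le1$ and $|h_j|\le\alpha^{-1/2}$, Hoeffding's inequality makes all estimates accurate with probability $1-\tau/2$ using polynomially many pairs. The running time is $\mathrm{poly}(\alpha^{-q},\Lambda,1/\tau)$.

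The next lemma shows that an affine readout of $h$ leaves a residual that is uncorrelated with polynomials in the readout itself. The learner never computes this readout.

**Lemma 1.** *With probability at least $1-\tau$, a linear isometry identifies the values of $h$ with vectors $(h^\parallel,h^\perp)\in\mathbb R^M\oplus\mathbb R^T$ such that $E|h^\perp|^2\le\tau$ and the functions*

$$G_k=\alpha_k+\sqrt{\alpha_k}\,h_k^\parallel$$

*satisfy $\sum_kG_k=1$, $|G_k|\le2/\sqrt\alpha$, and*

$$\big|E[(Y_k-G_k)\,t\,G_{l_1}\cdots G_{l_i}]\big|\le\tau \tag{3}$$

*for all $0\le i\le q$, all class indices, and all $t$ with $\|t\|\le\Lambda$.*

*Proof.* We analyze a run in which every inaccurate estimate is replaced by its exact value. It agrees with the actual run with probability at least $1-\tau/2$.

*Geometry.* By (2), the matrix $\hat C+2\zeta^2I$ exceeds the Gram matrix of the vectors $\mu(s_j)$ by a matrix lying between $\zeta^2I$ and $3\zeta^2I$. So step 3 succeeds. Factor the excess, one row at a time, as the Gram matrix of vectors $\nu_j$ with $|\nu_j|\le2\zeta$. Then $c_j\mapsto(\mu(s_j),\nu_j)$ extends to a linear isometry.

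We use this identification, and regard $y$ as $(y,0)$. All values of $h_j$ lie in the span of the $c_i$. Hence $h^\parallel$ is orthogonal to $(\sqrt{\alpha_k})_k$, which gives $\sum_kG_k=1$.

*Progress.* Let $d_j=E[s_j(y-h_{j-1})]$, so that $|v_j-d_j|\le3\zeta$. The ball in step 4 contains $y$, and $s_j^2\le1$. Therefore

$$
\begin{aligned}
E|y-h_j|^2&\le E|y-h_{j-1}|^2-2\langle v_j,d_j\rangle+|v_j|^2\\
&\le E|y-h_{j-1}|^2-|d_j|^2+9\zeta^2 .
\end{aligned}
$$

Summing gives $\sum_j|d_j|^2\le M$, and $E|y-h_j|^2\le M$ for every $j$. The same computation applies to the second component alone, because projection multiplies it by a scalar in $[0,1]$. This gives $E|h_j^\perp|^2\le9T\zeta^2=\tau$.

*Orthogonality.* Let $\phi$ be a feature map for $\kappa$, and put

$$\psi_j=\frac{(1,\sqrt\alpha\,h_{j-1})}{\sqrt2},\qquad \Psi_j=\phi\otimes\psi_j^{\otimes q},\qquad R_j=E[(y-h_{j-1})\otimes\Psi_j].$$

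View $R_j$ as an operator. Then $s_j(x)=\langle\Psi_j(x),\Psi_j(z_j)\rangle$ and $d_j=R_j\Psi_j(z_j)$. Conditionally on the earlier rounds, Cauchy–Schwarz gives

$$\|R_j\|_{HS}^2=E\langle y-h_{j-1}(x),R_j\Psi_j(x)\rangle\le\big(M\,E_{z_j}|d_j|^2\big)^{1/2}.$$

For the random output round, the mean of $\|R_j\|_{HS}^4$ is thus at most $M^2/T$. By Markov's inequality, with probability at least $1-\tau/2$,

$$\|R_j\|_{HS}\le\frac{\tau}{\Lambda(2/\sqrt\alpha)^q}.$$

Each of $1,G_1,\dots,G_M$ is a linear functional of $\psi_j$ with norm at most $2/\sqrt\alpha$. Since $|\psi_j|\le1$, this bounds $|G_k|$. It also shows that $tG_{l_1}\cdots G_{l_i}$ is a linear functional of $\Psi_j$ with norm at most $\Lambda(2/\sqrt\alpha)^q$. Finally, $Y_k-G_k=\sqrt{\alpha_k}(y-h^\parallel)_k$, and (3) follows. □

## 3. Relation to supervised methods

We work on the event of Lemma 1. Define the squared error of the embedding as

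$$\mathcal E=\sum_kE(Y_k-G_k)^2.$$

The linear classifier $\arg\max_kG_k$ errs with probability at most $2\mathcal E$, since each mistake costs at least $1/2$ in squared error.

Two consequences of (3) drive the proofs. First, $1-G_k=\sum_{l\ne k}G_l$ and $|E[(Y_k-G_k)G_k]|\le\tau$, so

$$\mathcal E\le\sum_{k\ne l}E[Y_kG_l]+M\tau. \tag{4}$$

Second, let $s$ be a function of norm at most $\Lambda$ multiplied by at most $q-1$ factors $G_i$. Then

$$\big|E[Y_kG_l\,s]-E[Y_lG_k\,s]\big|\le2\tau, \tag{5}$$

because both expectations are within $\tau$ of $E[G_kG_ls]$. Only points of classes $k$ and $l$ contribute to (5). This is what replaces isolating the two classes.

### 3.1. The comparison with one-versus-one FLD

Least squares regression on two classes is the regression form of FLD. A learner with labels can solve one such problem for each pair of classes, with total error

$$L=\sum_{k<l}\ \min_{\|t\|\le\Lambda}E\big[Y_k(1-t)^2+Y_l\,t^2\big].$$

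**Theorem 1.** *For every data distribution and every $\varepsilon\in(0,1)$, Algorithm 1 with $q=1$ and $\tau=\varepsilon\alpha^3/100$ runs in time $\mathrm{poly}(\Lambda,1/\alpha,1/\varepsilon)$. With probability at least $1-\varepsilon$, both of the following hold.*

*(a) $\mathcal E\le4L+\varepsilon$.*

*(b) Let $\max_k\alpha_k\le\bar\alpha\le1$. Outside a set of labeled points of probability at most $32(\bar\alpha/\alpha)L+\varepsilon$, any two points satisfy*

$$H=H'\iff|h(x)-h(x')|<(2\bar\alpha)^{-1/2}.$$

*Proof.* Fix $k<l$ and let $t$ be the corresponding minimizer. Apply (5) with $s=1$ and then with $s=t$:

$$
\begin{aligned}
E[Y_kG_l]+E[Y_lG_k]&\le2E[Y_kG_l(1-t)]+2E[Y_kG_l\,t]+2\tau\\
&\le2E[Y_kG_l(1-t)]+2E[Y_lG_k\,t]+6\tau .
\end{aligned}
$$

Sum over $k<l$, and use (4) and Cauchy–Schwarz:

$$\mathcal E\le2\Big(L\sum_{k\ne l}E[Y_kG_l^2]\Big)^{1/2}+3M^2\tau.$$

The sum under the root equals $\sum_lE[(1-Y_l)G_l^2]$, which is at most $\mathcal E$. Using $2\sqrt{L\mathcal E}\le2L+\mathcal E/2$, we obtain $\mathcal E\le4L+6M^2\tau$. This proves (a).

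For (b), put $r=(2\bar\alpha)^{-1/2}$. The codes of classes $k\ne l$ are at distance $\sqrt{1/\alpha_k+1/\alpha_l}\ge2r$. The stated equivalence therefore holds among all points with $|h-y|<r/2$. Since $E|h-y|^2\le\mathcal E/\alpha+\tau$, Markov's inequality gives

$$\Pr\big(|h-y|\ge r/2\big)\le8\bar\alpha(\mathcal E/\alpha+\tau). \tag{6}$$

Substituting $\mathcal E\le4L+6M^2\tau$ completes the proof. □

### 3.2. Overlapping classes

When classes overlap, $L$ need not be small, and the goal is $K$ itself. It suffices to represent each ratio $\eta_k/\eta_l$ as a quotient $a/b$. Let $\pi_{kl}=(\eta_k,\eta_l)/(\eta_k+\eta_l)$ and define

$$\ell_{kl}=\inf_{\|a\|,\|b\|\le\Lambda}E\Big[(\eta_k+\eta_l)\min_{\lambda\ge1}\big|(a,b)-\lambda\pi_{kl}\big|^2\Big].$$

The minimum over $\lambda$ is taken separately at each $x$, and points with $\eta_k+\eta_l=0$ contribute zero. Put $\ell=\sum_{k<l}\ell_{kl}$.

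**Theorem 2.** *For every data distribution and every $\varepsilon\in(0,1)$, Algorithm 1 with $q=2$ and $\tau=\varepsilon\alpha^5/100$ runs in time $\mathrm{poly}(\Lambda,1/\alpha,1/\varepsilon)$. With probability at least $1-\varepsilon$,*

$$E_0(\hat K-K)^2\le64M\alpha^{-3}\ell+\varepsilon.$$

*Moreover, if $\sigma>0$ and $E_0(\hat K-K)^2\le\sigma^2$, then*

$$E_1\big|\log(\hat K_++\sqrt\sigma)-\log K\big|\le\sigma+\sqrt\sigma+\sqrt M\,\sigma^{1/4}.$$

*Proof.* Fix $k<l$, and functions $a,b$ that achieve a value $\ell'$ in the definition of $\ell_{kl}$. Put

$$A_{kl}=\eta_kG_l-\eta_lG_k,\qquad Z_{kl}=E\frac{A_{kl}^2}{\eta_k+\eta_l},\qquad s=aG_l-bG_k.$$

By (5), $E[A_{kl}s]\le4\tau$. With the minimizing $\lambda(x)\ge1$ we can write

$$s=\frac{\lambda A_{kl}}{\eta_k+\eta_l}+e,\qquad e^2\le\frac8\alpha\big|(a,b)-\lambda\pi_{kl}\big|^2,$$

where we used $G_k^2+G_l^2\le8/\alpha$. Cauchy–Schwarz gives $Z_{kl}\le4\tau+\sqrt{8Z_{kl}\ell'/\alpha}$. Letting $\ell'$ decrease to $\ell_{kl}$, we get

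$$Z_{kl}\le8\ell_{kl}/\alpha+8\tau.$$

Both $\eta$ and $G$ sum to one, so $\eta_k-G_k=\sum_lA_{kl}$. Hence

$$E|h-h^*|^2\le\tau+\frac1\alpha\sum_kE(\eta_k-G_k)^2\le\tau+\frac{2M}\alpha\sum_{k<l}Z_{kl}.$$

Since $|h|,|h^*|\le\alpha^{-1/2}$, equation (1) gives $E_0(\hat K-K)^2\le(4/\alpha)E|h-h^*|^2$. This proves the first claim.

For the second, let $X=\log\big(K/(\hat K_++\sqrt\sigma)\big)$. Its negative and positive parts satisfy

$$KX_-\le|\hat K-K|+\sqrt\sigma,\qquad X_+^2\le e^{X_+}-1\le|\hat K-K|/\sqrt\sigma.$$

Also $E_1|X|=E_0[K|X|]$ and $E_0K^2=E_1K\le1+E|h^*|^2\le M$. Integrate the first bound, and apply Cauchy–Schwarz to $E_0[KX_+]$. □

### 3.3. The small-margin limit

Two classes may be separated by a thin margin and still have a large least squares error. A higher degree $q$ handles this case. Here we assume $\|1\|\le2$ and take $\Lambda=2$.

**Theorem 3.** *Let $0<\gamma\le1$ and $0<\varepsilon<1$. Suppose that for every $k<l$ there is a function $t$ with $\|t\|\le1$ such that, almost surely, $t\ge\gamma$ on class $k$ and $t\le-\gamma$ on class $l$. Then Algorithm 1, with suitable $q$ and $\tau$, achieves $\mathcal E\le\varepsilon$ with probability at least $1-\varepsilon$, in time*

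$$(2/\gamma)^{O(\log^2(1/\alpha\varepsilon))}.$$

By (6), thresholding the learnt distance then recovers the partition outside a set of probability $O(\varepsilon/\alpha)$.

*Proof.* If all $G_k$ were nonnegative, (5) with $s=t$ would suffice. We construct a polynomial test that corrects for their signs.

*Parameters.* Let $\theta=(\alpha\varepsilon/10)^6$, $i_0=\lceil5\log_2(1/\theta)\rceil$ and $\delta=2^{-i_0}\le\theta^5$. Let $m$ be the least even integer with $3^{-m}\le\gamma/8$. Set

$$n=m(i_0+1),\qquad q=4n+1,\qquad\tau=\theta^{5n}.$$

Then $n=O(\log(2/\gamma)\log(1/\alpha\varepsilon))$, which gives the stated running time.

*An approximate sign.* Define

$$N(g)=\prod_{i=0}^{i_0}(g+2^{-i})^m,\qquad \rho(g)=\frac{N(g)-N(-g)}{N(g)+N(-g)},\qquad w(g)=g^n\,\frac{N(g)+N(-g)}{N(1)}.$$

Since $N\ge0$, we have $|\rho|\le1$. For $g\in[\delta,1]$, every ratio $|g-2^{-i}|/(g+2^{-i})$ is at most $1$, and one of them is at most $1/3$. Thus $N(-g)\le3^{-m}N(g)$, and

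$$|\rho(g)-\operatorname{sgn}g|\le\gamma/4\qquad\text{for }\delta\le|g|\le1.$$

The polynomials $w$ and $w\rho$ have degree at most $2n$ and nonnegative coefficients. The coefficients of each sum to one, because $N(-1)=0$. The polynomial $w$ is even and divisible by $g^n$, so

$$|g|^{2n}\le w(g)\le|g|^n\qquad\text{for }|g|\le1.$$

*The test.* Fix $k<l$ with separator $t$. Put $g_k=\sqrt\alpha\,G_k/2\in[-1,1]$, and define $g_l$ likewise. Let

$$W=w(g_k)w(g_l),\qquad s=W\big[(1+t)\rho(g_l)-(1-t)\rho(g_k)\big].$$

The function $s$ is affine in $t$ and has degree at most $4n$ in $(G_k,G_l)$. The absolute values of its coefficients sum to at most $4$. Applying (5) term by term gives

$$E\big[(Y_kg_l-Y_lg_k)s\big]\le8\tau. \tag{7}$$

Consider the integrand on class $k$. If $|g_l|\ge\delta$, then

$$g_ls\ge W|g_l|\big[(1+t)(1-\gamma/4)-(1-t)\big]\ge\gamma W|g_l|.$$

If $|g_l|<\delta$, then $g_ls\ge-2\delta^n$. On class $l$ the same bounds hold with $k,l$ exchanged and $t$ negated. On all other classes the integrand is zero.

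*Conclusion.* Let $p=\Pr(H=k,\ |g_k|\ge\theta,\ |g_l|\ge\theta)$. By (7),

$$\gamma\,\theta^{4n+1}p\le2\delta^n+8\tau\le10\,\theta^{5n}.$$

Since $\theta^{n-2}\le\theta^{m+1}\le\gamma/10$, we get $p\le\theta$. Hence $E[Y_k|g_k|g_l^2]\le2\theta$. By (3),

$$E[G_k^2G_l^2]\le E[Y_kG_kG_l^2]+\tau\le17\,\theta\,\alpha^{-3/2}.$$

Using (3) once more, both $E[Y_kG_l]$ and $E[Y_lG_k]$ are at most

$$E[G_kG_l]+\tau\le\sqrt{17\theta}\,\alpha^{-3/4}+\tau.$$

Now (4) gives $\mathcal E\le M^2(\sqrt{17\theta}\,\alpha^{-3/4}+\tau)\le\varepsilon$. □

## 4. Validation on model problems

In this section the data lie in the unit ball of $\mathbb R^d$, after rescaling if necessary.

### 4.1. Fisher-separated classes

Let the classes be equiprobable, with means $\bar x_k$ and covariances $\Sigma_k$, and otherwise arbitrary. Suppose each pair of classes has its own unit direction $u$ with

$$\langle u,\bar x_k-\bar x_l\rangle\ge\gamma,\qquad \frac{\langle u,\bar x_k-\bar x_l\rangle^2}{u^\top(\Sigma_k+\Sigma_l)u}\ge J.$$

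Take $\kappa=(1+\langle x,x'\rangle)/2$ and $t=\langle u,x-\bar x_l\rangle/\langle u,\bar x_k-\bar x_l\rangle$. Then $\|t\|\le2/\gamma$, and the pair contributes at most $1/(MJ)$ to $L$. Theorem 1 gives, in time $\mathrm{poly}(d,M,1/\gamma,1/\varepsilon)$,

$$\mathcal E\le\frac{2(M-1)}J+\varepsilon.$$

Labels cannot improve this guarantee by much more than a factor of two. To see this, let $J\ge2M$ and $\beta=2/(J+2)$. Take orthonormal vectors $e_k$ and $e_{\{k,l\}}$. Let class $k$ output $e_{\{k,l\}}$ with probability $\beta$ for each $l\ne k$, and $e_k$ otherwise.

Consider the linear function that equals $1/2$ on $e_{\{k,l\}}$, equals $1$ on the other atoms of class $k$, and vanishes on the remaining atoms. Its Fisher ratio for the pair $k,l$ is $2(1-\beta)/\beta=J$. The shared atoms have total mass $(M-1)\beta$, and on each of them every predictor has expected squared error at least $1/2$. So every predictor has squared error at least $(M-1)/(J+2)$.

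### 4.2. Exponential families with an unknown base measure

Suppose class $k$ has law proportional to $e^{\langle w_k,x\rangle}\nu(dx)$. Here $\nu$ is arbitrary and unknown, and $|w_k-w_l|\le B$ with $B\ge1$. No estimator can learn such laws in total variation uniformly over $\nu$.

Take $\kappa=\exp(B(\langle x,x'\rangle-1))$. For $|w|\le B$, the function $e^{\langle w,x\rangle}=e^B\kappa(x,w/B)$ has norm at most $e^B$. Write $\eta_k/\eta_l=\frac c{1-c}e^{\langle w_k-w_l,x\rangle}$ with $0<c<1$, and choose

$$a=c\,e^{B+\langle w_k-w_l,x\rangle},\qquad b=(1-c)\,e^B.$$

Then $a/b=\eta_k/\eta_l$ and $a+b\ge1$, so $\ell=0$ with $\Lambda=e^{2B}$. By Theorem 2, the coding similarity is learnt to accuracy $\varepsilon$ in time $\mathrm{poly}(d,e^B,1/\alpha,1/\varepsilon)$. The similarity can thus be easy to learn when the generative model is not learnable at all.

### 4.3. Classes on subspaces

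Suppose class $k$ has an arbitrary distribution on an unknown subspace $U_k$ of any dimension. Take $\kappa=((1+\langle x,x'\rangle)/2)^2$ and

$$a=\mathrm{dist}^2(x,U_l)/\gamma^2,\qquad b=\mathrm{dist}^2(x,U_k)/\gamma^2,$$

with $0<\gamma\le1$. Both functions have norm at most $2\sqrt d/\gamma^2$.

At a point of either class, the squared distance in the definition of $\ell_{kl}$ is at most one. It is zero if the point is at least $\gamma$ from the other subspace. Hence $\ell$ is at most the expected number of wrong subspaces within distance $\gamma$ of a random point. Theorem 2 applies in polynomial time, with no independence condition on the subspaces.

### 4.4. Comparison with fixed representations

**Mahalanobis metrics.** Index $M=2n$ equiprobable classes by $(j,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$. Let $x=(e_j,u)$, where $u$ is uniform on $\{\pm1\}^n$ subject to $u_j=\sigma$. Affine functions give $L=0$.

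Compare same-class pairs with pairs from classes $(j,\sigma)$ and $(j,-\sigma)$. The laws of $x-x'$ have densities $1\pm\frac1n\sum_iu_iu_i'$ relative to the law obtained from independent uniform $u,u'$. Their total variation distance is at most $n^{-1/2}$. So no function of $x-x'$, and in particular no Mahalanobis metric, distinguishes the two cases with a larger advantage.

**Fixed features.** Let $x$ be uniform on $\{\pm1\}^d$. Let the class be the value of $x$ on an unknown set $S$ of $r\le d/2$ coordinates, so that $M=2^r$. Again $L=0$.

Let $\Pi$ be the orthogonal projection onto a fixed $D$-dimensional space of functions. The best readout from this space has squared error

$$2^{-r}\sum_{A\subseteq S}\big(1-\|\Pi\chi_A\|_{L^2}^2\big),\qquad \chi_A=\prod_{i\in A}x_i.$$

We use the standard orthogonality argument. The mean of $\|\Pi\chi_A\|_{L^2}^2$ over sets of size $i$ is at most $D/\binom di$, and at least half the subsets of $S$ have size at least $r/2$. So if $D\le\frac12\binom d{\lceil r/2\rceil}$, some $S$ forces error at least $1/4$. For $r\le\sqrt d$, a fixed feature space therefore needs dimension $d^{\Omega(\log M)}$ to match Theorem 1(a).

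## 5. Summary

Positive pairs suffice to compete with one-versus-one supervised learning, in polynomial time and for every data distribution. They also suffice to learn the true coding similarity when the pairwise likelihood ratios are simple, however complex the classes themselves are.

The results assume that pairs are conditionally independent, and the running time depends on the norm bound and the smallest class weight. For general margins our bound is quasi-polynomial. Whether polynomial time is possible there remains open.
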